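\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Rema}{Remark}[section]
\newtheorem{TheoPrinc}{Theorem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sU}{\mathsf U}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\se}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\oB}{\overline B}
\DeclareMathOperator{\dv}{div}
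\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Exact controllability of the porous medium equation to Barenblatt solutions: harmonic moments and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the porous medium equation $\partial_tu-\Delta u^m=f$ in $\RR^N$, $N\ge2$, $m>1$, for nonnegative, bounded, compactly supported states. For $N=2$ and $m=3$, its linearization at a Barenblatt solution is the even part of the parabolic spherical Grushin equation.

Let $\omega$ be an open set containing the origin. We prove that an initial state, of any size, can be steered exactly to a Barenblatt solution centred at the origin by a smooth source compactly supported in $\omega$ if and only if its moments against harmonic polynomials are those of a signed measure compactly supported in $\omega$. In that case every control time is possible if the target has large enough mass. When $N=2$, every target mass is possible if the time is large enough.

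For controls acting in the ball $|x|<\delta R(t)$, where $R(t)$ is the radius of the Barenblatt solution and $0<\delta<1$, we prove that local exact controllability on $[1,T]$, free boundary included, holds if and only if $\log(R(T)/R(1))>\log(1/\delta)$. This threshold is the Agmon distance of the Grushin sphere.
\end{abstract}

\tableofcontents

\section{Introduction}
Degenerate parabolic equations may need a positive time to be controlled. This was discovered for the Grushin equation in \cite{BCG}, and the minimal time has since been computed for many linear models; see for instance \cite{BMM,DK,BHT}. In this paper we show that the mechanism at work on the Grushin sphere also governs a classical nonlinear free boundary problem, the spreading of a gas in a porous medium. We first recall the linear result and explain the connection.

\subsection{The spherical Grushin equation}
On $\mathbb S^2\subset\RR^3$, let $X_i=x_i\partial_{x_3}-x_3\partial_{x_i}$ and $\mathcal L=X_1^2+X_2^2$. This operator degenerates along the equator. Tamekue proved the following.

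\begin{Theo}[\cite{Tam}]\label{t.tam}
Let $0<a<b\le\pi/2$. The heat equation of $\mathcal L$ is null controllable from $\{\sin a<|x_3|<\sin b\}$ in all sufficiently large times, and in no time $T\le\log(1/\cos a)$.
\end{Theo}

The number $\log(1/\cos a)$ is the Agmon distance from the control region to the equator. It is now known to be the minimal time; see \cite[Section 2.3]{BHT} and the reference given there. The obstruction comes from the highest weight spherical harmonics $(x_1+ix_2)^n$.

A function on $\mathbb S^2$ which is even in $x_3$ is a function of $z=(x_1,x_2)$ in the unit disc. On such functions $-\mathcal L$ is the case $N=2$, $m=3$ of the operator
\begin{equation}\label{e.L}
L=-(m-1)\rho\Delta+E,\qquad \rho(z)=\tfrac12(1-|z|^2),\qquad E=z\cdot\nabla,
\end{equation}
on the unit ball $B\subset\RR^N$. Now $L$ is also the linearization of the porous medium equation at the Barenblatt solution \cite{Seis1,Seis2}. In this correspondence the equator is the free boundary, and the highest weight harmonics are the harmonic polynomials. The integrals of the density against harmonic polynomials are conserved by the \emph{nonlinear} flow. We show that these conservation laws decide whether, and when, the gas can be driven to a Barenblatt solution.

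\subsection{Setting, main results and strategy of proofs}
Throughout, $N\ge2$ and $m>1$. We consider
\begin{equation}\label{e.pme}
\partial_tu-\Delta u^m=f\qquad\text{in }(t_0,t_1)\times\RR^N.
\end{equation}
A \emph{state} is a nonnegative bounded function on $\RR^N$ with compact support. Given $f\in L^1$, a \emph{solution} is a nonnegative, bounded, compactly supported function $u\in C([t_0,t_1];L^1(\RR^N))$ which satisfies \eqref{e.pme} in the sense of distributions. We then say that $f$ \emph{steers} $u(t_0)$ to $u(t_1)$. The control may change sign, but the density may not. A solution with $f=0$ is called \emph{free}.

The pressure is $p=\frac m{m-1}u^{m-1}$. For $A>0$, the Barenblatt solution $U_A$ is the free solution with pressure
\begin{equation}\label{e.bar}
\frac{\beta}{2t}\big(A^2t^{2\beta}-|x|^2\big)_+,\qquad \beta=\frac1{N(m-1)+2}.
\end{equation}
It fills the ball of radius $At^\beta$, and its mass is proportional to $A^{N+2/(m-1)}$. Testing \eqref{e.pme} with a harmonic polynomial $h$ gives
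\begin{equation}\label{e.mom}
\int u(t_1)h\,dx=\int u(t_0)h\,dx+\iint fh\,dx\,dt.
\end{equation}
Our first result says that \eqref{e.mom} is the only obstruction to reaching the Barenblatt family.

\begin{TheoPrinc}\label{T1}
Let $\omega\subset\RR^N$ be an open set containing $0$, and let $u_0$ be a state. Call a pair $(A,T)$ of positive numbers \emph{reachable} if some $f\in C_c^\infty((0,T)\times\omega)$ steers $u_0$ to $U_A(T)$ on $[0,T]$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a compact set $K\subset\omega$ and $C>0$ such that
\begin{equation}\label{e.M}
\Big|\int u_0h\,dx\Big|\le C\max_K|h|\qquad\text{for every harmonic polynomial }h.
\end{equation}
\item[(b)] Some pair $(A,T)$ is reachable.
\item[(c)] There is $C>0$ such that $(A,T)$ is reachable for all $T>0$ and all $A\ge C\max(1,T^{-\beta})$.
\end{enumerate}
If $N=2$, they are also equivalent to the following.
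\begin{enumerate}
\item[(d)] For every $A>0$, the pair $(A,T)$ is reachable for all sufficiently large $T$.
\end{enumerate}
\end{TheoPrinc}

No smallness, regularity or connectedness is required of $u_0$. By the Hahn--Banach and Riesz theorems, \eqref{e.M} means that $u_0$ has the same harmonic moments as a signed measure on $K$. For example, it holds if $\omega$ contains a sphere surrounding $\supp u_0$. It holds for every $\omega\ni0$ if $u_0$ is \emph{balanced}, by which we mean that $\int u_0h\,dx=0$ for all homogeneous harmonic polynomials $h$ of positive degree. It fails if $\omega=B_r:=\{|x|<r\}$ and $u_0\neq0$ is radial about a point outside $B_r$. In general a lower bound on $AT^\beta$ is needed in (c), and (a) does not imply (d) when $N\ge3$; see Remark~\ref{r.mass}.

To state the nonlinear counterpart of Theorem~\ref{t.tam}, we describe the states near $U_1(t)$ in the coordinates of Koch \cite{Koch} and Seis \cite{Seis2}. Let $w\in C^1(\oB)$ be real, with $|w|+|Ew|\le\frac12$. We denote by $\sU_t[w]$ the state whose pressure is
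\begin{equation}\label{e.chart}
p(x)=\beta t^{2\beta-1}\rho(z)(1+w(z))^2\qquad\text{at}\qquad x=t^\beta(1+w(z))z,\quad z\in\oB,
\end{equation}
and zero elsewhere. Thus the graph of $\sqrt p$ is, up to scaling, a radial graph over a hemisphere, and $w|_{\partial B}$ describes the free boundary. If $w$ is a constant $c$, then $\sU_t[c]=U_{1+c}(t)$. We set
\[
\cC_\delta(t_0,t_1)=\{(t,x):\ t_0<t<t_1,\ |x|<\delta t^\beta\}.
\]

\begin{TheoPrinc}\label{T2}
There is an integer $k_0=k_0(N,m)$ such that the following holds for all $0<\delta<1$ and $T>1$.
\begin{enumerate}
\item[(i)] Assume $\beta\log T>\log(1/\delta)$. There are $\eps_0,C>0$ with the following property. Let
\[
\eps:=\|w_0\|_{C^{k_0}(\oB)}+\|\bar w_0\|_{C^{k_0}(\oB)}\le\eps_0,
\]
and let $\bar u$ be the free solution with $\bar u(1)=\sU_1[\bar w_0]$. Then some $f\in C_c^\infty(\cC_\delta(1,T))$ with $\|f\|_\infty\le C\eps$ steers $\sU_1[w_0]$ to $\bar u(T)$ on $[1,T]$.
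\item[(ii)] Assume $\beta\log T\le\log(1/\delta)$. For all $k$ and $\eps>0$ there is $w_0$ with $\|w_0\|_{C^k(\oB)}\le\eps$ such that no $f\in L^1(\cC_\delta(1,T))$ steers $\sU_1[w_0]$ to $U_1(T)$ on $[1,T]$.
\item[(iii)] If $\sU_1[w_0]$ and $\sU_1[\bar w_0]$ are required to be balanced, then the conclusion of (i) holds as soon as $(2m-1)\beta\log T>\log(1/\delta)$.
\end{enumerate}
\end{TheoPrinc}

The time variable of the linearized equation is $\tau=\beta\log t$. For $\delta=\cos a$, the disc $\{|z|<\delta\}$ corresponds to the polar caps $\{|x_3|>\sin a\}$. So the threshold in (i) and (ii) is exactly the number $\log(1/\cos a)$ of Theorem~\ref{t.tam}, for every $N$ and $m$. In large time, the same control regions give global controllability to trajectories.

\begin{TheoPrinc}\label{T3}
Let $\delta>0$, let $u_0,\bar u_0$ be nonzero states, and let $\bar u$ be the free solution with $\bar u(0)=\bar u_0$. There are $T>0$ and $f\in C_c^\infty(\cC_\delta(0,T))$ such that $f$ steers $u_0$ to $\bar u(T)$ on $[0,T]$.
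\end{TheoPrinc}

The usual passage from a linear to a nonlinear parabolic control problem requires linear controllability in arbitrarily short times, which fails here. We construct the controlled solution directly, in three steps.
\begin{enumerate}
\item We show that a small free solution is analytic in the angular variable at time $\tau$, with radius almost $\tau$. For balanced data the radius is almost $(2m-1)\tau$. We first determine the decay rate of each spherical harmonic component as $\tau\to\infty$, with no control on the constants. Holomorphy in time and the Phragm\'en--Lindel\"of principle then give uniform bounds at finite time.
\item We prescribe a motion of the free boundary which passes from one free solution to another, and we solve the nonlinear equation sideways, from the free boundary inwards. Reaching $|z|=\delta$ uses up an angular radius of analyticity slightly larger than $\log(1/\delta)$. This proves Theorem~\ref{T2}.
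\item For Theorem~\ref{T1} we inject a large mass, which makes $u_0$ a small perturbation, and we cancel the harmonic moments by means of \eqref{e.M}. In the variable $z$ a fixed ball shrinks like $e^{-\tau}$, so reaching it uses up a radius $\tau+O(1)$. Since $2m-1>1$, this radius eventually becomes available.
\end{enumerate}

\subsection{Comments and open questions}
The closest earlier work is that of Geshkovski \cite{Gesh}. In dimension one, he proved null controllability of the equation linearized at the Barenblatt solution, and local null controllability of a regularized equation from which the singular nonlinear terms are removed. Coron, D\'iaz, Drici and Mingazzini \cite{CDDM} treated the equation on an interval, with boundary controls and an additional source acting on the whole interval. For the Stefan problem, see \cite{BFS} in dimension one and \cite{GM} for a linearized two-dimensional model with surface tension. We know of no earlier exact controllability result for \eqref{e.pme} itself with a localized control and a target that has a free boundary.

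Several of our tools come from elsewhere. Conservation of harmonic moments is classical, and is the analogue of Richardson's law for Hele-Shaw flows \cite{Rich}. Holomorphic functions were used as an obstruction for the Grushin equation in \cite{Koenig,DK}. The change of variables and the spectrum of $L$ are taken from \cite{Koch,Seis1,Seis2}, and the regularity of flat free boundaries from \cite{KKV}. Maximal regularity in interpolation spaces goes back to \cite{DG}. The use of the Phragm\'en--Lindel\"of principle in complex time for decaying solutions is in the spirit of \cite{FHN}. Step 2 is a form of the flatness approach \cite{DPRM,MRR,LR}, carried out in a weighted Wiener algebra as in \cite{DR}. The large injection in Step 3 follows the idea of Coron's return method \cite{Coron}.

We leave three questions open. The first is to find the exact set of reachable masses in Theorem~\ref{T1} when $N\ge3$. The second is to describe all trajectories that can be reached from a fixed set $\omega$. The third is whether the factor $2m-1$ in Theorem~\ref{T2}(iii) is optimal.

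\subsection{Structure of the paper}
Section~\ref{s.2} collects the known facts on \eqref{e.pme} that we use, transfers the equation to the unit ball and sets up the function spaces. Section~\ref{s.3} proves the angular analyticity of free solutions. Section~\ref{s.4} solves the sideways problem. The three theorems are proved in Section~\ref{s.5}, the negative statements first.

\section{Well-posedness, change of variables and spectral decomposition}\label{s.2}

We write $\sigma=\frac{2-m}{m-1}>-1$, so that $\sigma+1=\frac1{m-1}$, and $d=N+2\sigma+2$. The letter $\Omega$ denotes any of the fields $z_i\partial_k-z_k\partial_i$, $i<k$, and $\sum_\Omega$ is the sum over all of them.

\subsection{The Cauchy problem}\label{ss.cauchy}
We use the following standard facts; see \cite{Vaz}, and \cite{BC,DiB} for uniqueness and continuity. Let the initial datum be a state, let $f\in C_c^\infty$, and read $u^m$ as $|u|^{m-1}u$. Then \eqref{e.pme} has a unique bounded distributional solution in $C([t_0,t_1];L^1)$, possibly of changing sign. It has compact support. Two solutions with the same $f$ satisfy the $L^1$ contraction property. Comparison with bounded sub- and supersolutions holds, in $\RR^N$ and in subdomains. Away from the initial time, $u$ has a modulus of continuity depending only on bounds for $u$ and $f$. Where $u$ is bounded below by a positive constant it is smooth, with the usual interior estimates. If $f\ge0$, then $u\ge0$ and $\supp u(t)$ is nondecreasing in $t$.

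We also need two deeper results.

\begin{Theo}[{\cite{FK}, \cite[Chapter 18]{Vaz}, \cite[Theorem 2]{KKV}}]\label{t.asym}
Let $u$ be a nonzero free solution, with the same mass as $U_A$. For each $\eta\in(0,1)$ one has $U_{(1-\eta)A}(t)\le u(t)\le U_{(1+\eta)A}(t)$ for all large $t$.
\end{Theo}

\begin{Theo}[{\cite[Theorem 1]{KKV}}]\label{t.kkv}
There is $\vartheta_0>0$ with the following property. Let $p$ be the pressure of a continuous nonnegative weak solution of $\partial_tu=\Delta u^m$ in $(-1,0]\times B$. Suppose that $(x_N+t-\vartheta)_+\le p\le(x_N+t+\vartheta)_+$ there, with $\vartheta\le\vartheta_0$. Then $|\partial_x^\alpha\nabla_x(p-x_N)|\le C_\alpha\vartheta$ on $\{p>0\}\cap([-\frac12,0]\times\oB_{1/2})$, for every $\alpha$.
\end{Theo}

Finally, \eqref{e.pme} is invariant under the following scalings, with $f$ rescaled accordingly:
\begin{align}
u&\mapsto\ell^{N\beta}u(\ell t,\ell^\beta x), & U_A&\mapsto U_A,\label{e.S1}\\
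u&\mapsto\ell^{2/(m-1)}u(t,x/\ell), & U_A&\mapsto U_{\ell A},\label{e.S2}\\
u&\mapsto\ell\,u(\ell^{m-1}t,x), & U_A&\mapsto U_{\ell^{(m-1)\beta}A}.\label{e.S3}
\end{align}

\subsection{The equation on the unit ball}
Let $|w|+|Ew|\le\frac12$, and put $W=1+w$ and $J=1+w+Ew$. The map $z\mapsto Wz$ is increasing on each ray and has Jacobian $W^{N-1}J>0$, so \eqref{e.chart} is well defined. We always write $\tau=\beta\log t$. The equation for $w$ is
\begin{equation}\label{e.w}
\partial_\tau w+Lw=\cN(w),\qquad \cN(w)=F-(m-1)\rho\,(F+EF),\qquad F=\frac{\nabla w\cdot\nabla w}{1+w+Ew}.
\end{equation}
This is \cite[(2.5)]{Seis2} with another normalization of time. We need it with a source term.

\begin{Lem}\label{l.chart}
Let $I$ be an interval and let $w\in C^1(I\times\oB)\cap C^2(I\times B)$ be real, with $|w|+|Ew|\le\frac12$. Let $u(t)=\sU_t[w(\tau)]$. On $\{u>0\}$,
\begin{equation}\label{e.res}
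\partial_tu-\Delta u^m=\frac{\beta u}{(m-1)t\rho J}\big(\partial_\tau w+Lw-\cN(w)\big).
\end{equation}
If \eqref{e.w} holds for $|z|$ close to $1$, then \eqref{e.res} holds in the sense of distributions, the right-hand side being extended by zero.
\end{Lem}

\begin{proof}
Put $y=t^{-\beta}x$ and $p=\beta t^{2\beta-1}v(\tau,y)$. Where $u>0$,
\[
\partial_tu-\Delta u^m=\frac{\beta u}{(m-1)tv}\Big(\partial_\tau v-(m-1)v(\Delta v+N)-\nabla v\cdot(\nabla v+y)\Big).
\]
By \eqref{e.chart}, $v=\rho W^2$ at $y=Wz$. Equivalently,
\begin{equation}\label{e.inv}
W=(2v+|y|^2)^{1/2},\qquad z=y/W.
\end{equation}
The chain rule reads $\nabla_y=W^{-1}(\nabla_z-J^{-1}\nabla w\,E)$, and we obtain
\[
\partial_\tau v=\frac{W^2\partial_\tau w}J,\qquad \nabla v+y=\frac{W\nabla w}J,\qquad \Delta v+N=\frac{\Delta w-F-EF}J.
\]
This gives \eqref{e.res}. For the last assertion, integrate by parts over the image of $\{|z|<r\}$ and let $r\uparrow1$. The boundary terms tend to zero because $u$ and $\nabla u^m=u\nabla p$ do.
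\end{proof}

For $\gamma>-1$ and $g\in C^1(\oB)$, the integral of $\dv(\rho^{\gamma+1}gz)$ over $B$ is zero. That is,
\begin{equation}\label{e.ibp}
(\gamma+1)\int_B\rho^\gamma g\,dz=\int_B\rho^{\gamma+1}\big((N+2\gamma+2)g+Eg\big)\,dz.
\end{equation}

\begin{Lem}\label{l.mom}
The state $\sU_t[w]$ is balanced if and only if $\int_B(1+w)^{n+d}h\,\rho^\sigma dz=0$ for every $n\ge1$ and every homogeneous harmonic polynomial $h$ of degree $n$.
\end{Lem}

\begin{proof}
Up to a positive factor, $\int\sU_t[w]h\,dx$ equals $\int_B\rho^{\sigma+1}W^{n+d-1}Jh\,dz$. For $g=W^{n+d}h$ we have $dg+Eg=(n+d)W^{n+d-1}Jh$. Now apply \eqref{e.ibp} with $\gamma=\sigma$.
\end{proof}

\begin{Lem}\label{l.flat}
For all $k\in\NN$ and $\eps>0$ there is $\eta>0$ with the following property. If $u$ is a free solution on $[\frac12,1]$ with $U_{1-\eta}\le u\le U_{1+\eta}$, then $u(1)=\sU_1[w]$ with $\|w\|_{C^k(\oB)}\le\eps$.
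\end{Lem}

\begin{proof}
Consider a sequence $u_j$ of such solutions, with $\eta_j\to0$ and pressures $p_j$. Let $v_j=p_j(1,\cdot)/\beta$ and $O_j=\{v_j>0\}$. Let $|e|=1$ and let $\mathsf O$ be an orthogonal matrix with $\mathsf Oe_N=-e$. By Taylor expansion of \eqref{e.bar} at $(1,e)$, the rescaled pressure
\[
(\beta R)^{-1}p_j(1+Rt/\beta,\ e+R\mathsf Ox)
\]
satisfies the hypothesis of Theorem~\ref{t.kkv} with $\vartheta=C(R+\eta_j/R)$. Fix $R$ small and take $j$ large. Then all derivatives of $v_j$ are bounded uniformly in $j$ on $O_j\cap\{|y|\ge1-R/2\}$, and $y\cdot\nabla v_j\le-\frac12$ there. On $\{|y|\le1-R/2\}$, interior estimates give $v_j\to\rho$ in $C^\infty$. Hence $2v_j-y\cdot\nabla v_j\ge\frac12$ on $O_j$.

It follows that $v_j/|y|^2$ decreases strictly along each ray as long as it is positive. So the map $y\mapsto z$ of \eqref{e.inv} is a bijection from $O_j$ onto $B$. On $O_j$ we have $|W_j-1|\le\eta_j$, and the Jacobian $W_j^{-N-2}(2v_j-y\cdot\nabla v_j)$ is bounded below. Therefore $w_j=W_j-1$, as a function of $z$, has uniformly bounded derivatives of every order on $B$. Since $|w_j|\le\eta_j$, interpolation gives $w_j\to0$ in $C^\infty(\oB)$.
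\end{proof}

\subsection{Spectral decomposition and Bernstein inequalities}
Let $H=L^2(B,\rho^\sigma dz)$, with norm $\|\cdot\|$. The operator $L=-(m-1)\rho^{-\sigma}\dv(\rho^{\sigma+1}\nabla\,\cdot\,)$ is symmetric on $C^2(\oB)$. If $h$ is a homogeneous harmonic polynomial of degree $n$, then $L$ is triangular on the family $(|z|^{2k}h)_{k\ge0}$. Hence, as in \cite{Seis1,Seis2}, $H$ has an orthogonal basis of eigenfunctions $h(z)Q_{n,k}(|z|^2)$, with $\deg Q_{n,k}=k$ and eigenvalues
\[
\lambda_{n,k}=n+2k+(m-1)k(2k+2n+N-2).
\]
In particular,
\begin{equation}\label{e.eig}
\lambda_{n,0}=n,\qquad\qquad \lambda_{n,k}>(2m-1)n\quad\text{for }k\ge1.
\end{equation}
We denote by $P_n$ the projection on spherical harmonics of degree $n$ in the variable $z/|z|$, and $P_{\ge n}=\sum_{n'\ge n}P_{n'}$. These projections commute with $L$.

For $\Lambda\ge1$, let $\cE_\Lambda$ be the span of the eigenfunctions with eigenvalue at most $\Lambda$. It consists of polynomials of degree at most $\Lambda$. The operators $L$ and $\Omega$ preserve $\cE_\Lambda$ and have norm at most $\Lambda$ on it. For $b\in\frac12\NN$, we define the \emph{order} of $\rho^b\partial^\alpha$ to be $\max(|\alpha|/2,\,|\alpha|-b)$. Let $s_0=N+\max(\sigma,0)$.

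\begin{Lem}\label{l.bern}
If $\rho^b\partial^\alpha$ has order $l$, then for all $\Lambda\ge1$ and $g\in\cE_\Lambda$,
\[
\|\rho^b\partial^\alpha g\|\le C_{b,\alpha}\Lambda^{l}\|g\|,\qquad\qquad \|\rho^b\partial^\alpha g\|_\infty\le C_{b,\alpha}\Lambda^{l+s_0}\|g\|.
\]
\end{Lem}

\begin{proof}
We may take $g$ real. Let $\se_j(g,\tilde g)=\int_B\rho^{\sigma+j}\,\nabla^jg\cdot\nabla^j\tilde g\,dz$ and $\se_j(g)=\se_j(g,g)$. We first prove
\begin{equation}\label{e.ej}
\se_j(g)\le C_j\Lambda^j\|g\|^2.
\end{equation}
Put $L'=(\sigma+1)L=-\rho\Delta+(\sigma+1)E$. Since $\se_1(g)=\se_0(g,L'g)$, \eqref{e.ej} holds for $j\le1$. For $j\ge1$, the Leibniz rule gives
\[
\nabla^jg\cdot\nabla^jL'g=\nabla^jg\cdot\big(-\rho\Delta+(\sigma+j+1)E\big)\nabla^jg+j\sum_\psi\Big(E\psi\,\Delta\psi-\tfrac12E|\nabla\psi|^2\Big)+O(|\nabla^jg|^2),
\]
where $\psi$ runs over the components of $\nabla^{j-1}g$. We integrate against $\rho^{\sigma+j}$. The first term on the right gives $\se_{j+1}(g)$. For the second we use
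\[
E\psi\,\Delta\psi-\tfrac12E|\nabla\psi|^2=\dv V+(N-1)|\nabla\psi|^2,\qquad V=E\psi\,\nabla\psi-|\nabla\psi|^2z,
\]
together with $z\cdot V=-\sum_\Omega(\Omega\psi)^2$, which yields
\[
\int_B\rho^{\sigma+j}\dv V\,dz=-(\sigma+j)\sum_\Omega\int_B\rho^{\sigma+j-1}(\Omega\psi)^2dz.
\]
The commutator of $\Omega$ with $\nabla^{j-1}$ is a constant combination of derivatives of order $j-1$. Therefore
\[
\se_{j+1}(g)\le \se_j(g,L'g)+C\Big(\se_j(g)+\se_{j-1}(g)+\sum_\Omega\se_{j-1}(\Omega g)\Big),
\]
and \eqref{e.ej} follows by induction.

This proves the first estimate when $2b\ge|\alpha|$. Next, \eqref{e.ibp} applied to $\psi^2$ and the Cauchy--Schwarz inequality give the Hardy inequality
\[
\int_B\rho^\gamma\psi^2dz\le C_\gamma\int_B\rho^{\gamma+2}(\psi^2+|\nabla\psi|^2)\,dz,\qquad\gamma>-1.
\]
When $2b<|\alpha|$, we apply it $|\alpha|-2b$ times and get $\|\rho^b\partial^\alpha g\|^2\le C\sum_{j\le2l}\se_j(g)$. So the first estimate always holds.

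Finally, $\rho^{2b}(\partial^\alpha g)^2$ is a polynomial of degree $O(\Lambda)$. By Markov's inequality it is at least half its maximum on the intersection of $B$ with some ball of radius $c\Lambda^{-2}$ centred in $\oB$. This set has $\rho^\sigma dz$-measure at least $c\Lambda^{-2s_0}$, and the second estimate follows.
\end{proof}

Let $\Pi_j$, $j\ge0$, be the spectral projection of $L$ on $\{2^j\le1+\lambda<2^{j+1}\}$. Thus $\Pi_0$ is the projection on constants; we write $w^\perp=w-\Pi_0w$. For $s>0$, let $\cB^s$ be the complex Banach space of all $g\in H$ with
\[
\|g\|_s:=\sup_j2^{js}\|\Pi_jg\|<\infty.
\]
From now on we fix an integer $s>s_0+1$, and we let $k_0=2s+2$.

\begin{Lem}\label{l.alg}
We have $C^{k_0}(\oB)\subset\cB^{s+1}\subset C^2(\oB)$ continuously, and $\|g\tilde g\|_s\le C\|g\|_s\|\tilde g\|_s$. The map $\cN$ is holomorphic from a neighbourhood of $0$ in $\cB^{s+1}$ to $\cB^s$. On this neighbourhood,
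\begin{equation}\label{e.lip}
\|\cN(w)-\cN(\tilde w)\|_s\le C\big(\|w^\perp\|_{s+1}+\|\tilde w^\perp\|_{s+1}\big)\|w-\tilde w\|_{s+1}.
\end{equation}
\end{Lem}

\begin{proof}
The first embedding follows from $\|L^{s+1}g\|\le C\|g\|_{C^{k_0}}$, and the second from Lemma~\ref{l.bern}. Suppose that $g=\sum_jg_j$, where the $g_j$ are polynomials and
\begin{equation}\label{e.crit}
\|g_j\|+2^{-j(s+1)}\|L^{s+1}g_j\|\le M2^{-js}.
\end{equation}
Then $\|\Pi_ig_j\|\le CM2^{-js}\min(1,2^{(j-i)(s+1)})$, so $\|g\|_s\le CM$.

Consider combinations, with polynomial coefficients, of the operators $\rho^b\partial^\alpha$ with $b\in\NN$. By the Leibniz rule, the order is subadditive under composition. The operators $L$, $\partial_i$ and $\rho\partial_i\partial_k$ have order $1$. If $\mathsf D$ is one of them, Lemma~\ref{l.bern} shows that $g_j=\mathsf D\Pi_jw$ satisfies \eqref{e.crit} with $M=C\|w\|_{s+1}$. So $\mathsf D$ is bounded from $\cB^{s+1}$ to $\cB^s$.

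Let $\alpha=\alpha'+\alpha''$ and $b'=\min(b,|\alpha'|/2)$. The orders of $\rho^{b'}\partial^{\alpha'}$ and $\rho^{b-b'}\partial^{\alpha''}$ add up to at most the order of $\rho^b\partial^\alpha$. So the Leibniz rule and Lemma~\ref{l.bern} give, for $i\le j$ and $l\in\{0,s+1\}$,
\[
\|L^l(\Pi_ig\,\Pi_j\tilde g)\|\le C2^{is_0+jl}\|\Pi_ig\|\,\|\Pi_j\tilde g\|.
\]
Since $s>s_0$, the functions $\sum_{\max(i,i')=j}\Pi_ig\,\Pi_{i'}\tilde g$ satisfy \eqref{e.crit} with $M=C\|g\|_s\|\tilde g\|_s$. This is the product estimate.

Finally, $\cN(w)$ is a finite sum of products of a polynomial in $z$, a power of $(1+w+Ew)^{-1}$, and at least two factors of the form $\partial_iw$ or $\rho\partial_i\partial_kw$. These last factors depend only on $w^\perp$. The remaining assertions follow.
\end{proof}

\section{Angular analyticity of free solutions}\label{s.3}

The aim of this section is Proposition~\ref{p.ana}, which bounds $P_nw$ at a given time, uniformly in $n$.

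\subsection{Solutions in complex time}
Let $\Sigma_\kappa=\{\tau\in\mathbb C:\re\tau>\kappa|\tau|\}$. For a function $w$ on $\Sigma_\kappa$ or on $(0,\infty)$, let
\[
[w]=\sup_\tau\Big(\|\Pi_0w(\tau)\|+e^{\re\tau/2}\|w^\perp(\tau)\|_{s+1}\Big).
\]

\begin{Lem}\label{l.sector}
There is $c_0>0$ such that the following holds. If $0<\kappa\le\frac12$ and $\|w_0\|_{s+1}\le c_0\kappa$, then \eqref{e.w} has a holomorphic solution $w:\Sigma_\kappa\to\cB^{s+1}$ with $[w]\le4\|w_0\|_{s+1}$ and $w(\tau)\to w_0$ in $H$ as $\tau\to0$. Two solutions on $(0,\infty)$ with the same initial value and with $[\,\cdot\,]\le4c_0$ coincide.
\end{Lem}

\begin{proof}
For $w$ holomorphic on $\Sigma_\kappa$ with $[w]$ small, set
\[
\cT w(\tau)=e^{-\tau L}w_0+\int_0^\tau e^{-(\tau-\tau')L}\cN(w(\tau'))\,d\tau',
\]
the integral being taken in $H$ along the segment. The first term has $[\,\cdot\,]\le2\|w_0\|_{s+1}$. For $j\ge1$, the eigenvalues of $L$ on the range of $\Pi_j$ satisfy $\lambda-\frac12\ge2^{j-2}$, so
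\[
\int_0^\tau e^{-\lambda\re(\tau-\tau')}e^{-\re\tau'/2}|d\tau'|\le\frac{4}{2^j\kappa}\,e^{-\re\tau/2}.
\]
For $\lambda=0$ the same integral is at most $2/\kappa$. With \eqref{e.lip} this gives
\[
[\cT w-\cT\tilde w]\le C\kappa^{-1}\big([w]+[\tilde w]\big)[w-\tilde w].
\]
The functions $2^{j(s+1)}\Pi_j\cT w$ are holomorphic and uniformly bounded. By Cauchy's estimates, $\cT w$ is holomorphic with values in $\cB^{s+1}$. For $c_0$ small, $\cT$ is thus a contraction of the ball of radius $4\|w_0\|_{s+1}$. The same estimate on $(0,\infty)$, with $\kappa=1$, gives uniqueness.
\end{proof}

In the rest of this section $w_0$ is real, $\|w_0\|_{s+1}\le\eps$ with $\eps$ small, and $w$ is the solution just constructed. It is real for real $\tau$. By Lemma~\ref{l.chart}, $\sU_t[w(\tau)]$ is the free solution equal to $\sU_1[w_0]$ at $t=1$. Hence $w$ is smooth on $(0,\infty)\times B$, by \eqref{e.inv} and interior regularity.

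Since $\partial_\tau\Pi_0w=\Pi_0\cN(w)=O(\eps^2e^{-\tau/2})$, the function $w(\tau)$ converges to a constant $c=O(\eps)$. Equation \eqref{e.w} is homogeneous of degree one in $1+w$. So $w^*=(w-c)/(1+c)$ is also a solution, and
\begin{equation}\label{e.wstar}
\|w^*(\tau)\|_{s+1}\le C\eps e^{-\tau/2},\qquad\tau\ge0.
\end{equation}

\begin{Lem}\label{l.parab}
The function $w^*$ extends holomorphically to
\[
\mathcal D_\eps=\{\tau\in\mathbb C:\ \re\tau>0,\ (\re\tau)^2>C_1\eps|\tau|\},
\]
and $\|w^*\|_{s+1}\le C_1\eps$ there. The constant $C_1$ depends only on $N$ and $m$.
\end{Lem}

\begin{proof}
For $\tau_0>0$, apply Lemma~\ref{l.sector} with datum $w^*(\tau_0)$ and $\kappa(\tau_0)=C\eps e^{-\tau_0/2}/c_0$. By uniqueness this extends $w^*$ to $\tau_0+\Sigma_{\kappa(\tau_0)}$, with norm $O(\eps)$. Any two of these sectors meet in a convex set containing a real half-line, so the extensions agree. Given $\tau$, take $\tau_0=\frac12\re\tau$. Then $|\tau-\tau_0|\le|\tau|$ and $\kappa(\tau_0)\le C'\eps/\re\tau$. So $\tau$ belongs to this sector when $(\re\tau)^2>2C'\eps|\tau|$.
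\end{proof}

\subsection{Dissipation rate of the spherical harmonic components}
We let $\mu$ be a number such that
\begin{equation}\label{e.mu}
\text{either}\quad 0<\mu<1,\qquad\text{or}\quad\mu=2m-1\ \text{ and $\sU_1[w_0]$ is balanced.}
\end{equation}

\begin{Lem}\label{l.decay}
For each $n\in\NN$, $\|P_{\ge n}w^*(\tau)\|_{s+1}=O(e^{-\mu n\tau})$ as $\tau\to+\infty$. The implied constant may depend on $n$ and $w_0$.
\end{Lem}

\begin{proof}
We write $w$ for $w^*$. We show by induction on $\Gamma=\frac12,1,\frac32,\dots$ that
\begin{equation}\label{e.ind}
\|P_{\ge n}w(\tau)\|_{s+1}=O\big(e^{-\min(\mu n,\Gamma)\tau}\big)\qquad\text{for every }n\in\NN.
\end{equation}
For $\Gamma=\frac12$, and for $n=0$, this follows from \eqref{e.wstar}. Assume \eqref{e.ind}, fix $n\ge1$, and let $\gamma=\min(\mu n,\Gamma+\frac12)$.

\emph{Nonlinear terms.} Let $\cR$ be either $\cN$ or $\cR_b(w)=(1+w)^b-1-bw$, with $b>0$. We claim that
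\begin{equation}\label{e.R}
\|P_{\ge n}\cR(w(\tau))\|_s=O(e^{-\gamma\tau}).
\end{equation}
The map $\cR:\cB^{s+1}\to\cB^s$ is holomorphic near $0$, with Taylor series $\sum_{j\ge2}\cR^{(j)}(w,\dots,w)$. The multilinear maps $\cR^{(j)}$ are built from products and from operators commuting with rotations, because $2\nabla g\cdot\nabla\tilde g=\Delta(g\tilde g)-g\Delta\tilde g-\tilde g\Delta g$. Hence $\cR^{(j)}(P_{n_1}w,\dots,P_{n_j}w)$ contains only spherical harmonics of degree at most $n_1+\dots+n_j$.

Let $w'$ be the finite sum of the $P_{n'}w$ with $\mu n'<\Gamma$. By \eqref{e.ind}, each of these terms is $O(e^{-\mu n'\tau})$, and $w-w'=O(e^{-\Gamma\tau})$. With \eqref{e.wstar} we get $\cR(w)-\cR(w')=O(e^{-(\Gamma+1/2)\tau})$. The terms with $j\ge2\Gamma+1$ in the Taylor series of $\cR(w')$ have a sum of the same size. There remain finitely many terms $\cR^{(j)}(P_{n_1}w,\dots,P_{n_j}w)$. Such a term is annihilated by $P_{\ge n}$ unless $\sum n_i\ge n$, and in that case it is $O(e^{-\mu n\tau})$. This proves \eqref{e.R}.

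\emph{Eigenvalues above $\gamma$.} The spectrum is discrete, so there is $c>0$ such that $\lambda-\gamma\ge c(1+\lambda)$ for all eigenvalues $\lambda>\gamma$. Duhamel's formula on the range of each $\Pi_j$, and \eqref{e.R} with $\cR=\cN$, give
\[
\|\mathbf 1_{L>\gamma}P_{\ge n}w(\tau)\|_{s+1}=O(e^{-\gamma\tau}).
\]

\emph{Eigenvalues at most $\gamma$.} The range of $\mathbf 1_{L\le\gamma}P_{\ge n}$ is spanned by finitely many eigenfunctions with $n'\ge n$ and $\lambda_{n',k}\le\mu n'$. If $\mu<1$ there are none, by \eqref{e.eig}. If $\mu=2m-1$, then $k=0$, so they are homogeneous harmonic polynomials $h$ of degree $n'\ge n$. In this case the free solution stays balanced, by \eqref{e.mom}. The condition of Lemma~\ref{l.mom} is homogeneous in $1+w$, so it holds for $w^*$. With $b=n'+d$ it reads
\[
b\,\langle w,h\rangle_H=-\langle P_{\ge n}\cR_b(w),h\rangle_H,
\]
and the right-hand side is $O(e^{-\gamma\tau})$ by \eqref{e.R}. This proves \eqref{e.ind} for $\Gamma+\frac12$.
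\end{proof}

\subsection{A uniform estimate in finite time}

\begin{Prop}\label{p.ana}
Let $\mu\in(0,1)\cup\{2m-1\}$ and $0<S_1<\mu\tau_*$. There are a disc $D\subset\mathbb C$ centred at $\tau_*$ and $\eps_1,C>0$ with the following property. If $w_0$ is real, $\|w_0\|_{s+1}\le\eps\le\eps_1$ and \eqref{e.mu} holds, then $w$ is holomorphic on $D$ and
\[
\|P_nw(\tau)\|_{s+1}\le C\eps\,e^{-S_1n}\qquad\text{for all }\tau\in D,\ n\in\NN.
\]
\end{Prop}

\begin{proof}
For $\re\zeta\ge0$ let $\Theta(\zeta)=\zeta+\eta\sqrt\zeta+\eta$, where $\eta\in(0,1)$ is so small that $\Theta(S_1/\mu)<\tau_*$. The open set $\Theta(\{\re\zeta>S_1/\mu\})$ then contains a disc $D$ centred at $\tau_*$. We have
\[
\re\Theta(\zeta)\ge\frac{\eta}{\sqrt2}\big(1+|\zeta|^{1/2}\big),\qquad|\Theta(\zeta)|\le\big(1+|\zeta|^{1/2}\big)^2.
\]
So $\Theta$ maps the closed right half-plane into $\mathcal D_\eps$ as soon as $2C_1\eps<\eta^2$.

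Consider $g_n(\zeta)=e^{\mu n\zeta}P_nw^*(\Theta(\zeta))$, with values in $\cB^{s+1}$. It is holomorphic in the right half-plane and continuous on its closure. By Lemma~\ref{l.parab}, it has exponential type and is bounded by $C_1\eps$ on the imaginary axis. By Lemma~\ref{l.decay}, it is bounded on the positive real axis, where $\Theta(\zeta)\ge\zeta$. The Phragm\'en--Lindel\"of principle in each of the two quadrants shows that $g_n$ is bounded in the half-plane. It is therefore bounded by its supremum on the imaginary axis, that is,
\[
\|P_nw^*(\Theta(\zeta))\|_{s+1}\le C_1\eps\,e^{-\mu n\re\zeta}.
\]
Since $w=c+(1+c)w^*$ with $c=O(\eps)$, the proposition follows.
\end{proof}

\section{A sideways Cauchy problem from the free boundary}\label{s.4}

In this section we turn angular analyticity into a control.

\begin{Prop}\label{p.side}
Let $0<S_0<S_1$, let $D$ be an open disc centred on the real axis, and let $I=D\cap\RR$. There are $\eps_2,C>0$ with the following property. Let $w^1,w^2:D\to\cB^{s+1}$ be holomorphic. Suppose that they are real smooth solutions of \eqref{e.w} on $I\times B$, and that for some $\eps\le\eps_2$,
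\begin{equation}\label{e.hyp}
\|P_nw^i(\tau)\|_{s+1}\le\eps\,e^{-S_1n},\qquad\tau\in D,\quad n\in\NN,\quad i=1,2.
\end{equation}
Then there is a solution $u$ of \eqref{e.pme} for $\tau\in I$ which equals $\sU_t[w^1(\tau)]$ near the left end of $I$ and $\sU_t[w^2(\tau)]$ near the right end. Its control $f$ is smooth, vanishes for $|x|>(1+C\eps)e^{-S_0}t^\beta$, and satisfies $\|f\|_\infty\le C\eps$.
\end{Prop}

\subsection{An integral form of the equation}
Write $z=e^{-\xi}\theta$ with $\theta\in\mathbb S^{N-1}$, so that $\partial_\xi=-E$. On the Grushin sphere, $\xi$ is the Agmon distance to the equator. Put
\[
q=\partial_\xi w,\qquad \sa(\xi)=\rho^{\sigma+1}|z|^{N-2},\qquad\sfb(\xi)=\frac{(\sigma+1)|z|^2}{\rho}=\frac{2(\sigma+1)}{e^{2\xi}-1},
\]
\[
G(w,q)=|z|^2F=\frac{q^2+\sum_\Omega(\Omega w)^2}{1+w-q}.
\]
A direct computation gives
\begin{align*}
(\sigma+1)\rho^\sigma|z|^NLw&=-\partial_\xi(\sa q)-\sa\Delta_\theta w,\\
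(\sigma+1)\rho^\sigma|z|^N\cN(w)&=\partial_\xi(\sa G)+(d-1)\sa G.
\end{align*}
So, for $z\ne0$, equation \eqref{e.w} is equivalent to
\begin{equation}\label{e.div}
\partial_\xi\big(\sa(q+G)\big)=\sa\big(\sfb\,\partial_\tau w-\Delta_\theta w-(d-1)G\big).
\end{equation}
We introduce the operators
\[
\cJ g(\xi)=\int_0^\xi g\,d\xi',\qquad\cI g(\xi)=\frac1{\sa(\xi)}\int_0^\xi\sa g\,d\xi',\qquad\cM w=\cI(\sfb\,\partial_\tau w-\Delta_\theta w).
\]
Note that $\sa\sfb=|z|^{N-2}\partial_\xi(\rho^{\sigma+1})$. Hence $\cI(\sfb g)$ is continuous up to $\xi=0$ whenever $g$ is. Since $\sa(0)=0$, integrating \eqref{e.div} gives, with $\gamma=w|_{\xi=0}$,
\begin{equation}\label{e.fix}
q=\cT_\gamma q:=\cM(\gamma+\cJ q)-\big(1+(d-1)\cI\big)G(\gamma+\cJ q,q).
\end{equation}
The only Cauchy datum is $\gamma$, the position of the free boundary.

\subsection{A weighted algebra}
Fix $S>0$, $K>1$ and $\eta>0$. For $n\in\NN$, $\nu\in\mathbb Z$ and $0<\xi\le S$, define
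\[
\Lambda_{n,\nu}(\xi)=K\Big(n+N-2+\sqrt{|\nu|\sfb(\xi)}\Big),\qquad\Psi_{n,\nu}(\xi)=\eta\big(n+\sqrt{|\nu|}\big)+\int_\xi^S\Lambda_{n,\nu}\,d\xi'.
\]
As $\sqrt\sfb$ is integrable on $(0,\infty)$, there is $C$ independent of $S$ such that
\begin{equation}\label{e.psi}
\eta\big(n+\sqrt{|\nu|}\big)\le\Psi_{n,\nu}\le(KS+\eta)n+C\sqrt{|\nu|}+K(N-2)S.
\end{equation}
Consider functions $g=\sum_{n,\nu}g_{n,\nu}(\xi,\theta)e^{i\nu\tau}$, where $g_{n,\nu}$ is continuous in $\xi\in[0,S]$ and is a spherical harmonic of degree $n$ in $\theta$. Let $\cA$ be the Banach space of those with
\[
\|g\|_\cA=\sum_{n,\nu}(1+n)^N\sup_{0\le\xi\le S}e^{\Psi_{n,\nu}(\xi)}\|g_{n,\nu}(\xi)\|_{L^2(\mathbb S^{N-1})}<\infty.
\]
By \eqref{e.psi}, each derivative of $g\in\cA$ with respect to $(\tau,\theta)$ is continuous and bounded by a multiple of $\|g\|_\cA$.

\begin{Lem}\label{l.A}
We have $\|g\tilde g\|_\cA\le C\|g\|_\cA\|\tilde g\|_\cA$, with $C=C(N,\eta)$. As operators on $\cA$,
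\[
\|\cJ\|\le S,\qquad\|\cI\|\le S,\qquad\|\Omega\cJ\|\le1,\qquad\|\cM\cJ\|\le K^{-2}.
\]
\end{Lem}

\begin{proof}
Let $Y_1,Y_2$ be spherical harmonics of degrees $n_1\le n_2$. Their product has components of degree $n\le n_1+n_2\le2n_2$ only, and $\|Y_1Y_2\|_{L^2}\le C(1+n_1)^N\|Y_1\|_{L^2}\|Y_2\|_{L^2}$. For these $n$,
\[
\Psi_{n,\nu_1+\nu_2}\le\Psi_{n_1,\nu_1}+\Psi_{n_2,\nu_2}-\eta(n_1+n_2-n).
\]
Summing a geometric series in $n$ gives the product estimate.

The four operators act on each mode $(n,\nu)$ separately, so we drop these indices. Let $\Lambda^*=\Lambda-(N-2)$, so that $\Lambda^*\ge K(n+\sqrt{|\nu|\sfb})$. Since $(e^{-\Psi})'=\Lambda e^{-\Psi}$ and $\Lambda$ is nonnegative and nonincreasing,
\begin{equation}\label{e.J}
\cJ(e^{-\Psi})\le Se^{-\Psi},\qquad\Lambda\,\cJ(e^{-\Psi})\le e^{-\Psi}.
\end{equation}
For $\xi'\le\xi$ we have $\sa(\xi')/\sa(\xi)\le e^{(N-2)(\xi-\xi')}$, and the logarithmic derivative of $e^{-\Psi-(N-2)\xi}$ is $\Lambda^*\ge0$. Hence
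\begin{equation}\label{e.I}
\cI(e^{-\Psi})\le Se^{-\Psi},\qquad\cI(\Lambda^*e^{-\Psi})\le e^{-\Psi}.
\end{equation}
The first three bounds follow, because $\Omega$ has norm at most $n\le\Lambda$ on harmonics of degree $n$. The operator $\sfb\,\partial_\tau-\Delta_\theta$ acts as multiplication by $n(n+N-2)+i\nu\sfb$, whose modulus is at most $K^{-2}\Lambda^*\Lambda$. The second inequalities in \eqref{e.J} and \eqref{e.I} then give the last bound.
\end{proof}

\subsection{Construction of the control}

\begin{proof}[Proof of Proposition~\ref{p.side}]
Choose $S>S_0$, $K>1$ and $\eta>0$ with $KS+\eta<S_1$.

\emph{The free boundary.} Let $\chi_1,\chi_2$ be real functions of Gevrey order $3/2$, supported in a compact subinterval of $I$ of length less than $1$. We choose them so that $(\chi_1,\chi_2)=(1,0)$ on an open interval $I_1$, and $(\chi_1,\chi_2)=(0,1)$ on a later open interval $I_2$. Let $w^0=\chi_1w^1+\chi_2w^2$, regarded as a $2\pi$-periodic function of $\tau$. By \eqref{e.hyp} and Cauchy's estimates,
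\[
\|\partial_\tau^jP_nw^0\|_{C^1(\oB)}\le\eps\,C^{j+1}(j!)^{3/2}e^{-S_1n}\qquad\text{for all }j.
\]
So the $\nu$-th Fourier coefficient of $P_nw^0$ is $O(\eps\,e^{-S_1n-c|\nu|^{2/3}})$ in $C^1(\oB)$. Put $\gamma=w^0|_{\xi=0}$ and $q^0=\partial_\xi w^0$. By \eqref{e.psi}, the functions $q^0$, $\gamma$, $\Omega\gamma$ and $\cM\gamma$ are $O(\eps)$ in $\cA$.

\emph{The fixed point.} Fix $R$ large, and consider the ball of radius $R\eps$ in $\cA$, which contains $q^0$. For $\eps$ small we may expand $(1+w-q)^{-1}$ in a Neumann series. By Lemma~\ref{l.A}, the map $q\mapsto G(\gamma+\cJ q,q)$ is then $O(R^2\eps^2)$ on this ball, with Lipschitz constant $O(R\eps)$. Since $\|\cM\cJ\|\le K^{-2}<1$, the map $\cT_\gamma$ is a contraction of the ball when $\eps$ is small. Its fixed point $q=\lim_j\cT_\gamma^jq^0$ is real. Let $\hat w=\gamma+\cJ q$.

The map $\cT_\gamma$ is local in $\tau$, since it involves only derivatives in $(\tau,\theta)$, integrals in $\xi$ and pointwise operations. For $\tau\in I_i$, the function $w^0=w^i$ solves \eqref{e.w} and is $C^2$ up to $\partial B$, so $\cT_\gamma q^0=q^0$ there. All the iterates therefore equal $q^0$ on $I_i$, and
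\begin{equation}\label{e.match}
\hat w=w^i\qquad\text{for }\tau\in I_i,\quad0\le\xi\le S.
\end{equation}

\emph{Regularity.} The functions $\hat w$ and $q$, and each of their derivatives in $(\tau,\theta)$, are continuous and $O(\eps)$ for $0\le\xi\le S$. In particular $\hat w$ is $C^1$ up to $\partial B$. By the implicit function theorem, $q$ is an analytic function of $(q+G,\hat w,\Omega\hat w)$ which vanishes at the origin. By \eqref{e.fix}, for $\xi>0$ the function $q+G$ has one more derivative in $\xi$ than $q$, as does $\hat w$. By induction $\hat w$ is smooth for $\xi>0$, and each of its derivatives is $O(\eps)$ on $[S_0,S]$. It solves \eqref{e.div}, hence \eqref{e.w}.

\emph{Gluing.} Let $\chi(\xi)$ be a smooth cut-off function, equal to $1$ for $\xi\le S_0$ and to $0$ near $[S,\infty)$. Pick $\tau_i\in I_i$ and set
\[
\tilde w=\begin{cases}w^1&\text{for }\tau\le\tau_1,\\ \chi\hat w+(1-\chi)w^0&\text{for }\tau_1\le\tau\le\tau_2,\\ w^2&\text{for }\tau\ge\tau_2.\end{cases}
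\]
By \eqref{e.match}, $\tilde w$ is smooth on $I\times B$. It is $C^1$ on $I\times\oB$, and $|\tilde w|+|E\tilde w|=O(\eps)$. It solves \eqref{e.w} outside the set $[\tau_1,\tau_2]\times\{|z|\le e^{-S_0}\}$, and on this set it is $O(\eps)$ in $C^2$. By Lemma~\ref{l.chart}, $u=\sU_t[\tilde w(\tau)]$ has the required properties.
\end{proof}

For radial solutions in the plane, we also need to know how the construction depends on $S$.

\begin{Prop}\label{p.rad}
Let $N=2$. There is $c_2>0$ such that the following holds for all $S\ge2$, $j\in\NN$ and $|c|\le c_2/S$. There is a solution of \eqref{e.pme} which equals $U_1$ for $\tau\le j$ and $U_{1+c}$ for $\tau\ge j+1$, and whose control is smooth and supported in $\{j<\tau<j+1,\ |x|\le5e^{-S}t^\beta\}$.
\end{Prop}

\begin{proof}
We repeat the previous proof with $w^1=0$, $w^2=c$, $I=(j,j+1)$, $K=2$, $\eta=1$ and $S_0=S-1$. All cut-off functions are translates of fixed ones. We work in the subalgebra of functions independent of $\theta$, that is, with $n=0$ only. The constants below do not depend on $S$ or $j$.

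By \eqref{e.psi}, $\Psi_{0,\nu}\le C\sqrt{|\nu|}$. Also $\cI\sfb=1$, because $N=2$. So $\gamma=c\chi_2$ and $\cM\gamma=c\chi_2'$ have norm at most $C|c|$, while $q^0=0$. On the ball of radius $R|c|$, with $R$ a large constant, Lemma~\ref{l.A} gives $\|\gamma+\cJ q\|_\cA\le CRS|c|$. If $S|c|$ is small, the map $q\mapsto(1+(d-1)\cI)G(\gamma+\cJ q,q)$ has Lipschitz constant at most $CRS|c|$ on this ball, and it vanishes at $q=0$. Hence $\cT_\gamma$ is a contraction of the ball when $S|c|\le c_2$. Moreover $|\tilde w|+|E\tilde w|\le CRS|c|\le\frac12$, so Lemma~\ref{l.chart} applies. The control vanishes for $|x|>\frac32e^{1-S}t^\beta$.
\end{proof}

\section{Proof of the main theorems}\label{s.5}

\subsection{Proof of the negative statements}

\begin{proof}[Proof of (b)$\Rightarrow$(a) in Theorem~\ref{T1}]
Let $f$ steer $u_0$ to $U_A(T)$, and let $M$ be the mass of $U_A$. By \eqref{e.mom} and the mean value property,
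\[
\int u_0h\,dx=Mh(0)-\iint fh\,dx\,dt.
\]
So \eqref{e.M} holds, with $K$ the union of $\{0\}$ and the projection of $\supp f$ on $\RR^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(ii)]
Here $\cC_\delta(1,T)\subset(1,T)\times B$. Let $h_n=(x_1+ix_2)^n$, $n\ge1$. If $f\in L^1(\cC_\delta(1,T))$ steers $u_0$ to $U_1(T)$, then \eqref{e.mom} gives $|\int u_0h_n\,dx|\le\|f\|_{L^1}$ for all $n$. Now take
\[
u_0=U_{1+2c}(1)+c'\varphi\big(\,\cdot-(1+c)e_1\big),
\]
where $c,c'>0$ and $\varphi\in C_c^\infty(B_{c/2})$ is radial, nonnegative and of integral $1$. Then $\int u_0h_n\,dx=c'(1+c)^n$ is unbounded. The second term of $u_0$ is supported inside the positivity set of the first. So by \eqref{e.inv}, $u_0=\sU_1[w_0]$ with $w_0\to2c$ in $C^k(\oB)$ as $c'\to0$. It suffices to choose $c$ small, and then $c'$ small.
\end{proof}

\begin{Rema}\label{r.mass}
Let $\omega\subset B_r$, let $u_0$ be a state not supported in $\oB_r$, and let $(A,T)$ be reachable. Put $\varphi=(\log(|x|/r))_+$ if $N=2$, and $\varphi=(1-(r/|x|)^{N-2})_+$ if $N\ge3$. This function is subharmonic and vanishes on $\omega$. Testing \eqref{e.pme} with mollifications of $\varphi$ gives
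\[
\int U_A(T)\varphi\,dx\ge\int u_0\varphi\,dx>0.
\]
Hence $AT^\beta>r$. If $N\ge3$, then $\varphi\le1$, so the mass of $U_A$ is at least $\int u_0\varphi\,dx$, whatever $T$ is. Since radial states satisfy (a), this shows that (a) does not imply (d) when $N\ge3$.
\end{Rema}

\subsection{Proof of the positive statements of Theorem \ref{T2}, and of Theorem \ref{T3}}

\begin{proof}[Proof of Theorem~\ref{T2}(i) and (iii)]
In case (i) choose $\mu<1$ close to $1$, and in case (iii) let $\mu=2m-1$. Then $\mu\beta\log T>\log(1/\delta)$. Choose $\tau_*<\beta\log T$ and $S_0,S_1$ with
\[
\log(1/\delta)<S_0<S_1<\mu\tau_*.
\]
Let $w^1,w^2$ be the solutions of \eqref{e.w} with data $w_0,\bar w_0$. By Lemma~\ref{l.alg} and Proposition~\ref{p.ana}, they satisfy \eqref{e.hyp}, with $C\eps$ in place of $\eps$, on a fixed disc $D$ centred at $\tau_*$. We shrink $D$ so that $D\cap\RR\subset(0,\beta\log T)$. For $\eps$ small, Proposition~\ref{p.side} gives a solution which passes from the first free solution to the second, and $(1+C\eps)e^{-S_0}<\delta$. Its control belongs to $C_c^\infty(\cC_\delta(1,T))$ and is $O(\eps)$.
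\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $u$ be the free solution with $u(0)=u_0$. Let $U_A$ and $U_{\bar A}$ have the masses of $u$ and $\bar u$, and let $A^*=\max(A,\bar A)$. Choose $\delta'<\min(1,\delta/A^*)$ and $T_1$ with $\beta\log T_1>\log(1/\delta')$. Let $\eps_0$ be given by Theorem~\ref{T2}(i) for $(\delta',T_1)$, and let $\eta$ be given by Lemma~\ref{l.flat} for $(k_0,\eps_0/2)$.

Suppose that two free solutions lie between $U_{(1-\eta)A'}$ and $U_{(1+\eta)A'}$ for all large $t$, where $A'\le A^*$. We use the scalings \eqref{e.S1} and \eqref{e.S2}, Lemma~\ref{l.flat} and Theorem~\ref{T2}(i). They show that, for every large $t$, a control in $C_c^\infty(\cC_\delta(t,T_1t))$ leads from the first solution to the second. By Theorem~\ref{t.asym}, this applies to consecutive members of a finite chain
\[
u,\ U_A,\ U_{A_1},\ \dots,\ U_{A_l},\ U_{\bar A},\ \bar u,
\]
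where the $A_i$ form a fine enough subdivision of the interval between $A$ and $\bar A$. We perform these transitions one after the other.
\end{proof}

\subsection{Proof of the positive statements of Theorem \ref{T1}}
Each of (c) and (d) implies (b). It remains to prove that (a) implies (c), and that (c) implies (d) when $N=2$.

\begin{proof}[Proof of (a)$\Rightarrow$(c)]
By \eqref{e.M}, $u_0$ has the same harmonic moments as a real measure on $K$. Convolution with a radial mollifier does not change these moments. So there is a real $\phi\in C_c^\infty(\omega)$ with
\begin{equation}\label{e.phi}
\int(u_0+\phi)h\,dx=0\qquad\text{for every harmonic polynomial }h.
\end{equation}
By \eqref{e.S2}, we may assume that $u_0$ and $\phi$ are supported in $B_{1/2}$. Fix $r\in(0,1)$ with $B_r\subset\omega$. Choose $T_1>1$ with $rT_1^{2(m-1)\beta}>4^\beta$, and let $\delta=r(4T_1)^{-\beta}$. Then
\begin{equation}\label{e.choice}
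(2m-1)\beta\log T_1>\log(1/\delta)\qquad\text{and}\qquad\cC_\delta(4,4T_1)\subset(4,4T_1)\times B_r.
\end{equation}
Let $\eps_0$ be given by Theorem~\ref{T2}(iii) for $(\delta,T_1)$. Fix $\eta\le1/16$ such that Lemma~\ref{l.flat} holds for $(k_0,\eps_0)$ with $4\eta$ in place of $\eta$. In Steps 1--3 we steer $\eps u_0$ to $U_1(4T_1)$ on $[0,4T_1]$, for all sufficiently small $\eps>0$.

\emph{Step 1: injection of mass on $[0,1]$.} Take a nonnegative $g\in C_c^\infty((0,1)\times B)$, radial in $x$, whose integral is the mass of $U_1$. Let $V$ be the solution with source $g$ and $V(0)=0$. We apply Theorem~\ref{t.asym} to $V$ and rescale by \eqref{e.S1} with $\ell$ large. We may thus assume that $g\in C_c^\infty((0,1)\times B_r)$ and
\[
U_{1-\eta}(1)\le V(1)\le U_{1+\eta}(1).
\]
Since supports do not shrink, $V=0$ on $[0,1]\times\{|x|\ge1+\eta\}$.

Let $u_\eps$ be the solution with source $g$ and $u_\eps(0)=\eps u_0$. Then $u_\eps\ge V$ and $\|u_\eps(t)-V(t)\|_{L^1}\le\eps\|u_0\|_{L^1}$. Before the source is switched on, $u_\eps\le\eps\|u_0\|_\infty$. Afterwards, the $u_\eps$ with $\eps\le1$ are equicontinuous and supported in a fixed ball. So $u_\eps\to V$ uniformly on $[0,1]\times\RR^N$.

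In particular, on $[0,1]\times\{|x|\ge1+\eta\}$ the pressure of $u_\eps$ is at most $c_\eps^2$, where $c_\eps\to0$, and it vanishes there at $t=0$. For each unit vector $e$, we compare $u_\eps$ in the half-space $\{x\cdot e>1+\eta\}$ with the travelling wave of pressure
\[
c_\eps\big(c_\eps(1+t)+1+\eta-x\cdot e\big)_+.
\]
This shows that $u_\eps(1)$ is supported in $\oB_{1+\eta+2c_\eps}$, hence in $\oB_{1+2\eta}$ for small $\eps$. On that compact ball, $U_{1+3\eta}(1)>U_{1+\eta}(1)\ge V(1)$. By uniform convergence, for small $\eps$,
\[
U_{1-3\eta}(1)\le u_\eps(1)\le U_{1+3\eta}(1).
\]

\emph{Step 2: cancellation of the moments on $[1,2]$.} Let $\psi\in C_c^\infty(1,2)$ have integral $1$. We continue $u_\eps$ as the solution of the signed equation with source $\eps\psi(t)\phi(x)$. Let $V^\pm(t)=U_{1\pm(2+t)\eta}(t)$. In the sense of distributions,
\[
\partial_tV^\pm-\Delta(V^\pm)^m=\pm\eta\,\partial_AU_A\big|_{A=1\pm(2+t)\eta}.
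\]
The function $\partial_AU_A$ is nonnegative and integrable. It is bounded below by a positive constant on $[1,2]\times\oB_{1/2}$ for $|A-1|\le\frac14$. So for small $\eps$, $V^+$ is a supersolution and $V^-$ a subsolution, and $V^-\le u_\eps\le V^+$. In particular $u_\eps$ stays nonnegative. By \eqref{e.mom}, \eqref{e.phi} and the radial symmetry of $g$, the state $u_\eps(2)$ is balanced.

\emph{Step 3: exact control.} On $[2,4]$ we apply no control. The solution stays balanced and lies between $U_{1-4\eta}$ and $U_{1+4\eta}$. After the scaling \eqref{e.S1} with $\ell=4$, we may apply Lemma~\ref{l.flat}, and then Theorem~\ref{T2}(iii) with $\bar w_0=0$. We obtain a control in $C_c^\infty(\cC_\delta(4,4T_1))$ which steers $u_\eps(4)$ to $U_1(4T_1)$. By \eqref{e.choice}, it acts in $\omega$. For $t\ge4T_1$ we let $u_\eps=U_1$.

\emph{Step 4: scaling.} Steps 1--3 work for all $\eps\le\eps_*$, for some $\eps_*>0$. By \eqref{e.S3}, $u(t,x)=\eps^{-1}u_\eps(\eps^{1-m}t,x)$ is a solution with $u(0)=u_0$. Put $A=\eps^{-(m-1)\beta}$. The control of $u$ belongs to $C_c^\infty((0,4T_1A^{-1/\beta})\times\omega)$, and $u=U_A$ for $t\ge4T_1A^{-1/\beta}$. Hence $(A,T)$ is reachable whenever
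\[
A\ge\eps_*^{-(m-1)\beta}\qquad\text{and}\qquad AT^\beta\ge(4T_1)^\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(d) when $N=2$]
By (c), we can first reach $U_{A_0}(1)$ for some $A_0$. Let $A>0$ and $A^*=\max(A,A_0)$. We apply Proposition~\ref{p.rad} with $S=2j$ and rescale by \eqref{e.S2}. For $A'\le A^*$ and $|c|\le c_2/(2j)$, this leads from $U_{A'}$ to $U_{(1+c)A'}$ during $j<\tau<j+1$. The control is supported in $\{|x|\le5A^*e^{1-j}\}$, which is contained in $\omega$ for all large $j$. Since $\sum_j1/j$ diverges, finitely many such steps lead monotonically from $U_{A_0}$ to $U_A$. From then on the solution follows $U_A$ without control.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BFS} J.~A. B\'arcena-Petisco, E. Fern\'andez-Cara and D.~A. Souza, Exact controllability to the trajectories of the one-phase Stefan problem, arXiv:2204.04750.
\bibitem{BCG} K. Beauchard, P. Cannarsa and R. Guglielmi, Null controllability of Grushin-type operators in dimension two, \emph{J. Eur. Math. Soc.} 16 (2014), 67--101.
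\bibitem{BMM} K. Beauchard, L. Miller and M. Morancey, 2D Grushin-type equations: minimal time and null controllable data, \emph{J. Differential Equations} 259 (2015), 5813--5845.
\bibitem{BHT} V. Boulard, A. Hayat and E. Tr\'elat, Minimal time for heat observability on almost-Riemannian surfaces, arXiv:2610.16568.
\bibitem{BC} H. Brezis and M.~G. Crandall, Uniqueness of solutions of the initial-value problem for $u_t-\Delta\varphi(u)=0$, \emph{J. Math. Pures Appl.} 58 (1979), 153--163.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{CDDM} J.-M. Coron, J.~I. D\'iaz, A. Drici and T. Mingazzini, Global null controllability of the 1-dimensional nonlinear slow diffusion equation, \emph{Chin. Ann. Math. Ser. B} 34 (2013), 333--344.
\bibitem{DG} G. Da Prato and P. Grisvard, \'Equations d'\'evolution abstraites non lin\'eaires de type parabolique, \emph{Ann. Mat. Pura Appl.} 120 (1979), 329--396.
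\bibitem{DiB} E. DiBenedetto, Continuity of weak solutions to a general porous medium equation, \emph{Indiana Univ. Math. J.} 32 (1983), 83--118.
\bibitem{DR} J. Duchon and R. Robert, Global vortex sheet solutions of Euler equations in the plane, \emph{J. Differential Equations} 73 (1988), 215--224.
\bibitem{DPRM} W.~B. Dunbar, N. Petit, P. Rouchon and P. Martin, Motion planning for a nonlinear Stefan problem, \emph{ESAIM Control Optim. Calc. Var.} 9 (2003), 275--296.
\bibitem{DK} M. Duprez and A. Koenig, Control of the Grushin equation: non-rectangular control region and minimal time, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 3.
\bibitem{FHN} C. Foias, L. Hoang and B. Nicolaenko, On the helicity in 3D-periodic Navier--Stokes equations I: the non-statistical case, \emph{Proc. London Math. Soc.} 94 (2007), 53--90.
\bibitem{FK} A. Friedman and S. Kamin, The asymptotic behavior of gas in an $n$-dimensional porous medium, \emph{Trans. Amer. Math. Soc.} 262 (1980), 551--563.
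\bibitem{Gesh} B. Geshkovski, Null-controllability of perturbed porous medium gas flow, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 85.
\bibitem{GM} B. Geshkovski and D. Maity, Control of the Stefan problem in a periodic box, arXiv:2203.03012.
\bibitem{KKV} C. Kienzler, H. Koch and J.~L. V\'azquez, Flatness implies smoothness for solutions of the porous medium equation, \emph{Calc. Var. Partial Differential Equations} 57 (2018), article 18; arXiv:1609.09048.
\bibitem{Koch} H. Koch, \emph{Non-Euclidean singular integrals and the porous medium equation}, Habilitation thesis, Universit\"at Heidelberg, 1999.
\bibitem{Koenig} A. Koenig, Non-null-controllability of the Grushin operator in 2D, \emph{C. R. Math. Acad. Sci. Paris} 355 (2017), 1215--1235.
\bibitem{LR} C. Laurent and L. Rosier, Exact controllability of semilinear heat equations in spaces of analytic functions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 37 (2020), 1047--1073.
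\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness, \emph{Automatica} 50 (2014), 3067--3076.
\bibitem{Rich} S. Richardson, Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel, \emph{J. Fluid Mech.} 56 (1972), 609--618.
\bibitem{Seis1} C. Seis, Long-time asymptotics for the porous medium equation: the spectrum of the linearized operator, \emph{J. Differential Equations} 256 (2014), 1191--1223.
\bibitem{Seis2} C. Seis, Invariant manifolds for the porous medium equation, arXiv:1505.06657.
\bibitem{Tam} C. Tamekue, Null controllability of the parabolic spherical Grushin equation, arXiv:2101.11447.
\bibitem{Vaz} J.~L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}, Oxford University Press, 2007.
\end{thebibliography}

\end{document}
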